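# VARIABLE-METRIC PROXIMAL METHODS OF FRACTIONAL ORDER

Claude

*Autonomous unpublished manuscript*

UDC 519.853

A proximal method with long memory is proposed for monotone inclusions in which every step carries an unknown relative error of fixed level $\alpha\in(0,1)$. If the operator is strongly monotone with a small constant $\mu$, the method reduces the distance to the solution by a factor $\varepsilon$ in $O(\mu^{-\pi/(2\arccos\alpha)}\ln(1/\varepsilon))$ steps. In high dimension this order is optimal, even among randomized methods. Without strong monotonicity, the best residual after $N$ steps is found up to a factor $\sqrt{\ln N}$. As an application, skew-symmetric equilibrium problems satisfying a Lipschitz condition are solved with variable metrics subject only to uniform eigenvalue bounds.

**Keywords:** equilibrium programming, variable metric, relative error, fractional order, optimal method.

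Budak [1] introduced a variable metric $G(v)$, $mI\leqslant G(v)\leqslant MI$, into Antipin's proximal methods for equilibrium problems [2], and proved convergence for exact and inexact data. His proofs require $G$ to be the Hessian of a fixed function. Another common requirement is a summability condition on the changes of the metric [3]. If only the bounds $m$ and $M$ are known, a variable-metric step is, up to scaling, an ordinary step with relative error $\alpha=(M-m)/(M+m)$. The two themes of [1], variable metrics and errors, thus lead to one question: can a monotone problem be solved when every step has a fixed relative error, and at what cost?

In smooth minimization the gradient method tolerates every $\alpha<1$ [4]. A monotone operator may act as a rotation, and then an arbitrarily small relative error makes the proximal method diverge. Rockafellar [5] assumes summable tolerances. Solodov and Svaiter [6] allow a constant tolerance, but their correction step uses an exact value of the operator. Additive errors are treated in [7]. The closest work known to us is [8], where the relative error allowed for descent–ascent and extragradient methods tends to zero as the condition number grows.

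We show that every level $\alpha<1$ can be handled at polynomial cost, independently of the dimension. The cost is governed by the exponent

$$\beta(\alpha)=\frac2\pi\arccos\alpha .$$

For a $\mu$-strongly monotone operator with small $\mu$, halving the distance to the solution takes of order $\mu^{-1/\beta(\alpha)}$ inexact proximal steps. For example, this is $\mu^{-3/2}$ for $\alpha=1/2$ and $\mu^{-3}$ for $\alpha=\sqrt3/2$. As $\alpha\to0$, the exponent tends to the one known for exact steps [9]. Section 1 constructs the method and Section 2 applies it to equilibrium problems and equations. Section 3 proves that, in high dimension, no method that sees only the inexact steps has a better exponent.

The method replaces the first difference of the proximal iteration by a weighted difference of order $\beta<1$, and therefore stores its previous points. Fractional differences are classical [10], as is the use of fractional order to gain phase margin in linear feedback [11]. Our convergence proof uses a symmetric multiplier of Zames–Falb type [12]. The lower bound combines the reduction to polynomials [13], the dependence of polynomial iterations on corners of the spectrum [14], and random embeddings [15].

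## 1. Proximal Method of Fractional Order

Let $T$ be a set-valued operator on the Euclidean space $E^n$ such that

$$\langle p-p',u-u'\rangle\geqslant\mu\|u-u'\|^2\qquad\forall p\in T(u),\ p'\in T(u').$$

It is called monotone if $\mu=0$ and $\mu$-strongly monotone if $\mu>0$. We seek a point $v_*$ with $0\in T(v_*)$.

A point $u$ is an *$(\alpha,\rho)$-step* from $v$ if there exist $\bar u$ and $p$ with

$$p\in T(\bar u),\qquad \|v-\bar u-p\|\leqslant\alpha\|p\|,\qquad\|u-\bar u\|\leqslant\rho. \tag{1}$$

Only $u$ is observed. For $\rho=0$ we speak of an *$\alpha$-step*, and for $\alpha=\rho=0$ we have the exact proximal step $u=(I+T)^{-1}v$.

Repeating $\alpha$-steps is not enough. For $T(v)=i\eta v$ on the complex plane, $u=v/(1-\alpha\eta+i\eta)$ is an $\alpha$-step, and $|u|>|v|$ whenever $v\ne0$ and $0<\eta\leqslant\alpha<1$.

Fix $0<\beta<1$ and define $c_j$ and $\phi_k$ by

$$1-(1-z)^\beta=\sum_{j\geqslant1}c_jz^j,\qquad(1-z)^{-1-\beta/2}=\sum_{k\geqslant0}\phi_kz^k .$$

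Then $c_j>0$ and $\sum c_j=1$. The numbers $\phi_k=\prod_{i=1}^k(1+\beta/(2i))$ increase, and Bernoulli's inequality gives $\phi_k\geqslant(k+1)^{\beta/2}$. Starting from any $v_0$, the method is

$$\begin{cases}v_k=v_0+\displaystyle\sum_{j=0}^{k-1}c_{k-j}\frac{\phi_j}{\phi_k}(u_j-v_0),\\[2mm] u_k\text{ is any }(\alpha,\rho)\text{-step from }v_k,\qquad k=0,1,\dots\end{cases} \tag{2}$$

Thus $v_k$ is a convex combination of $v_0,u_0,\dots,u_{k-1}$. The errors may depend on the history in any way. After $N$ steps, the *selected index* is an index $k<N$ that minimizes

$$\|v_k-u_k\|+N^{-\beta}\|u_k-v_0\|, \tag{3}$$

and the corresponding $u_k$ is the *selected point*.

**Theorem 1.1.** *Assume that:*

1. *$T$ is monotone, $0\in T(v_*)$, and $R=\|v_0-v_*\|$;*
2. *$0<\beta<1$ and $0\leqslant\alpha\leqslant\lambda$, where $\lambda=\cos(\pi\beta/2)$;*
3. *the points $v_k,u_k$, $0\leqslant k<N$, satisfy (2), and $\bar u_k,p_k$ are the corresponding vectors from (1).*

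*If $\rho=0$, then*

$$\sum_{k<N}\phi_k\langle p_k,u_k-v_*\rangle\leqslant\frac{6R^2}{(1-\lambda)N^\beta}\sum_{k<N}\phi_k. \tag{4}$$

*If $\alpha<\lambda$ and $\rho\geqslant0$, then the selected index satisfies*

$$\|p_k\|\leqslant\frac{16\Delta}{1-\alpha},\qquad\|u_k-v_0\|\leqslant15N^\beta\Delta,\qquad \Delta=\frac{3RN^{-\beta}}{\sqrt{(1-\lambda)(\lambda-\alpha)}}+\frac{\rho}{\lambda-\alpha}. \tag{5}$$

**Proof.** We first continue the process beyond step $N$. Let $\bar T$ be a maximal monotone extension of $T$. By Minty's theorem [16], the map $(I+\bar T)^{-1}$ is defined everywhere and is nonexpansive. It fixes $v_*$. For $k\geqslant N$, define $v_k$ by (2) and put

$$u_k=\bar u_k=(I+\bar T)^{-1}v_k,\qquad p_k=v_k-u_k.$$

For these $k$ we have $\|u_k-v_*\|\leqslant\|v_k-v_*\|$, and $v_k$ is a convex combination of earlier points. Hence all the sequences are bounded, and the series below converge absolutely.

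Set

$$s=\frac\beta2,\quad\tau=\frac1{2N},\quad q=\sqrt{1-\tau},\quad\chi_k=q^k\phi_k,\quad\sigma^2=\sum_{k<N}\chi_k^2,\quad y_k=\bar u_k-v_0,$$

$$X(z)=\sum_{k\geqslant0}\chi_ky_kz^k,\qquad P(z)=\sum_{k\geqslant0}\chi_kp_kz^k .$$

For vector functions on the circle $z=e^{i\omega}$ we use the scalar product

$$(P,X)=\frac1{2\pi}\int_{-\pi}^{\pi}\operatorname{Re}\langle P,X\rangle\,d\omega$$

and its norm $\|\cdot\|_2$. By Parseval's identity, both can be computed from the coefficients.

Multiplying the first line of (2) by $\chi_k$ gives

$$(1-qz)^\beta X=-P+Z,\qquad\|Z\|_2\leqslant\alpha\|P\|_2+\rho\sigma . \tag{6}$$

Indeed, the $k$th coefficient of $Z$ is

$$\chi_k(p_k-v_k+\bar u_k)+\sum_{j<k}c_{k-j}q^{k-j}\chi_j(u_j-\bar u_j).$$

The bound follows from (1) and Young's convolution inequality, since $\sum c_jq^j\leqslant1$.

We now estimate the quantity $S=(P,|1-qz|^\beta X)$ from both sides. On the circle,

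$$|1-qz|^\beta=(1+q^2)^s\Big(1-\frac{q(z+z^{-1})}{1+q^2}\Big)^s=\sum_{j\in\mathbb Z}\ell_jz^j .$$

All nonconstant terms of the binomial series for $(1-x)^s$ have negative coefficients. Therefore $\ell_j=\ell_{-j}\leqslant0$ for $j\ne0$. Moreover,

$$|1-qz|^\beta\sum_{j\geqslant0}\chi_jz^j=\frac{(1-q/z)^s}{1-qz},$$

and comparison of coefficients gives

$$\sum_{j\geqslant0}\ell_{k-j}\chi_j=(1-q^2)^sq^k=\tau^sq^k\qquad\forall k\geqslant0. \tag{7}$$

Monotonicity of $\bar T$ means that

$$\langle p_k,y_j\rangle+\langle p_j,y_k\rangle\leqslant\langle p_k,y_k\rangle+\langle p_j,y_j\rangle .$$

Multiply this by $\ell_{k-j}\chi_k\chi_j\leqslant0$, sum over $j<k$, and add the diagonal terms. By (7),

$$S=\sum_{k,j\geqslant0}\ell_{k-j}\chi_k\chi_j\langle p_k,y_j\rangle\geqslant\tau^s\sum_{k\geqslant0}q^k\chi_k\langle p_k,y_k\rangle .$$

Writing $y_k=(\bar u_k-v_*)+(v_*-v_0)$, we obtain

$$S\geqslant\tau^s\sum_{k\geqslant0}q^{2k}\phi_k\langle p_k,\bar u_k-v_*\rangle-\tau^sR\|P(q)\| . \tag{8}$$

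For the upper estimate, let $\theta=\arg(1-qz)\in(-\pi/2,\pi/2)$. Then $|1-qz|^\beta=e^{-i\beta\theta}(1-qz)^\beta$, and (6) gives

$$S\leqslant-\frac1{2\pi}\int_{-\pi}^{\pi}\cos(\beta\theta)\|P\|^2d\omega+\alpha\|P\|_2^2+\rho\sigma\|P\|_2 . \tag{9}$$

Since $x\cot x$ decreases on $(0,\pi/2]$, the ratio $\sin(s\theta)/\sin\theta$ increases there. Hence

$$1-\cos\beta\theta=2\sin^2(s\theta)\leqslant2\sin^2(s\pi/2)\sin^2\theta=(1-\lambda)\sin^2\theta.$$

Also $\cos\theta\geqslant(1-q)/|1-qz|\geqslant\tau/(2|1-qz|)$. Consequently,

$$\cos\beta\theta\geqslant\lambda+(1-\lambda)\cos^2\theta\geqslant\lambda+\frac{(1-\lambda)\tau}4\cdot\frac{1-q^2}{|1-qz|^2}.$$

The last fraction is the Poisson kernel at the point $q$. The Poisson formula and Jensen's inequality thus yield

$$\frac1{2\pi}\int_{-\pi}^{\pi}\cos(\beta\theta)\|P\|^2d\omega\geqslant\lambda\|P\|_2^2+\frac{(1-\lambda)\tau}4\|P(q)\|^2 . \tag{10}$$

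Combine (8)–(10) and maximize the resulting quadratic expression in $\|P(q)\|$. This gives the basic inequality

$$\tau^s\sum_{k\geqslant0}q^{2k}\phi_k\langle p_k,\bar u_k-v_*\rangle+(\lambda-\alpha)\|P\|_2^2\leqslant\frac{\tau^{\beta-1}R^2}{1-\lambda}+\rho\sigma\|P\|_2 . \tag{11}$$

Every term on the left is nonnegative. We also have

$$q^{2k}\geqslant\frac12\quad(k<N),\qquad\sum_{k<N}\phi_k\geqslant\frac23N^{1+s},\qquad\sigma^2\geqslant\frac14N^{1+\beta}.$$

For $\rho=0$, inequality (11) bounds the left-hand side of (4) by $4N^{1-s}R^2/(1-\lambda)$, which proves (4).

For $\alpha<\lambda$, inequality (11) gives $\|P\|_2\leqslant\sigma\Delta$. Since $\|v_k-u_k\|\leqslant2\|p_k\|+\rho$ and $\rho\leqslant\Delta$,

$$\Big(\sum_{k<N}\chi_k^2\|v_k-u_k\|^2\Big)^{1/2}\leqslant3\sigma\Delta .$$

By (2),

$$\sum_k\chi_k(u_k-v_0)z^k=-(1-qz)^{-\beta}\sum_k\chi_k(v_k-u_k)z^k .$$

The coefficients of $(1-qz)^{-\beta}$ are positive, with sum $(1-q)^{-\beta}\leqslant4N^\beta$. Young's inequality, applied to the first $N$ coefficients, gives

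$$\Big(\sum_{k<N}\chi_k^2\|u_k-v_0\|^2\Big)^{1/2}\leqslant12N^\beta\sigma\Delta .$$

The minimum of (3) is therefore at most $15\Delta$. Together with $(1-\alpha)\|p_k\|\leqslant\|v_k-u_k\|+\rho$, this proves (5). Q.E.D.

Note that the contribution of the absolute error $\rho$ to the residual in (5) does not grow with $N$. Below, $C_\alpha$ denotes constants that depend only on $\alpha$ and are bounded on compact subsets of $(0,1)$.

**Theorem 1.2.** *Let $0<\alpha<1$, let condition 1 of Theorem 1.1 hold, and suppose that $\alpha$-steps for $T$ are available.*

1. *For $N\geqslant3$, method (2) with a suitable $\beta$ finds in $N$ steps a point $u$ with*
$$\operatorname{dist}(0,T(u))\leqslant C_\alpha RN^{-\beta(\alpha)}\sqrt{\ln N}.$$
2. *If $T$ is $\mu$-strongly monotone and $0<\varepsilon<1$, method (2) with restarts finds a point $u$ with $\|u-v_*\|\leqslant\varepsilon R$ in*
$$\Big\lceil\Big(\frac{24}{(1-\alpha)\mu}\Big)^{1/\beta(\alpha)}\Big\rceil\,\Big\lceil\log_2\frac1\varepsilon\Big\rceil$$
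*steps.*

**Proof.** For the first assertion, choose $\beta$ so that $\lambda=\alpha+(1-\alpha)/(2\ln N)$. Then $1-\lambda\geqslant(1-\alpha)/2$ and $\beta\geqslant\beta(\alpha)-C_\alpha/\ln N$. It remains to apply (5).

For the second, take $\beta=\beta(\alpha)$, so that $\lambda=\alpha$. By (4) and convexity of the squared norm, the point $\hat u=\sum_{k<N}\phi_ku_k/\sum_{k<N}\phi_k$ satisfies

$$\mu\|\hat u-v_*\|^2\leqslant\frac{6R^2}{(1-\alpha)N^\beta}.$$

If $N^\beta\geqslant24/((1-\alpha)\mu)$, then $\|\hat u-v_*\|\leqslant R/2$. Restart from $\hat u$ and repeat. Q.E.D.

## 2. Variable-Metric Method of Fractional Order for Equilibrium Problems

**1.** Let $W\subseteq E^n$ be closed and convex, and let $W_*$ be the set of points satisfying

$$v_*\in W,\qquad\Phi(v_*,v_*)\leqslant\Phi(v_*,w)\quad\forall w\in W. \tag{12}$$

Take $v_0\in W$, define $v_k$ by the first line of (2), and put

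$$u_k=\operatorname*{arg\,min}_{w\in W}\Big\{\frac12\langle G_k(w-v_k),w-v_k\rangle+\gamma\Phi_k(w)\Big\}, \tag{13}$$

where $\Phi_k$ approximates $\Phi(v_k,\cdot)$. All the points lie in $W$. There is no prediction step, and the matrices $G_k$ are not used outside (13).

**Theorem 2.1.** *Assume that:*

1. *$W_*\ne\varnothing$, and $\Phi$ is continuous on $W\times W$ and convex in its second argument;*
2. *the skew-symmetry and Lipschitz conditions*
$$\Phi(v,v)-\Phi(v,w)-\Phi(w,v)+\Phi(w,w)\geqslant0,$$
$$|\Phi(v,w)-\Phi(v,w')-\Phi(v',w)+\Phi(v',w')|\leqslant L\|v-v'\|\|w-w'\|$$
*hold on $W$;*
3. *the $G_k$ are arbitrary symmetric matrices with $mI\leqslant G_k\leqslant MI$, where $m>0$;*
4. *each $\Phi_k$ is convex and lower semicontinuous, and $|\Phi_k(w)-\Phi(v_k,w)|\leqslant\delta$ on $W$;*
5. *$\gamma>0$, $\gamma L<m$, and $0<\beta<\beta(\alpha)$, where $\alpha=(M-m+2\gamma L)/(M+m)$.*

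*Let $u$ be the selected point after $N$ steps, and let $R=\operatorname{dist}(v_0,W_*)$. Then there is $\bar u\in W$ with $\|u-\bar u\|\leqslant C\sqrt\delta$ such that*

$$\Phi(\bar u,\bar u)\leqslant\Phi(\bar u,w)+C\big(RN^{-\beta}+\sqrt\delta\big)\|w-\bar u\|\qquad\forall w\in W, \tag{14}$$

$$\|u-v_0\|\leqslant C\big(R+N^\beta\sqrt\delta\big). \tag{15}$$

*Here $C$ depends only on $m,M,L,\gamma,\beta$. In particular, $\operatorname{dist}(u,W_*)\to0$ if $N\to\infty$ and $N^\beta\sqrt\delta$ stays bounded.*

**Proof.** Squaring shows that, for $0\leqslant\alpha<1$,

$$\|(1-\alpha^2)p-r\|\leqslant\alpha\|r\|\quad\Longleftrightarrow\quad\|r-p\|\leqslant\alpha\|p\| . \tag{16}$$

For $x\in W$ define

$$\mathcal A(x)=\{g:\ \Phi(x,w)-\Phi(x,x)\geqslant\langle g,w-x\rangle\ \ \forall w\in W\},$$

and let $\mathcal A(x)=\varnothing$ outside $W$. Skew-symmetry makes $\mathcal A$ monotone, and its set of zeros is $W_*$.

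Let $\bar u_k$ solve (13) with $\Phi(v_k,\cdot)$ in place of $\Phi_k$. Adding the strong convexity inequalities at the two minimizers gives $m\|u_k-\bar u_k\|^2\leqslant2\gamma\delta$.

Put $r=v_k-\bar u_k$. The optimality condition for $\bar u_k$ and the Lipschitz condition give

$$\gamma\big(\Phi(\bar u_k,w)-\Phi(\bar u_k,\bar u_k)\big)+\gamma L\|r\|\|w-\bar u_k\|\geqslant\langle G_kr,w-\bar u_k\rangle\qquad\forall w\in W.$$

By the sum rule for subdifferentials, some $g_k\in\mathcal A(\bar u_k)$ satisfies $\|\gamma g_k-G_kr\|\leqslant\gamma L\|r\|$. Since $\|G_k-\frac{M+m}2I\|\leqslant\frac{M-m}2$, it follows that

$$\Big\|\frac{2\gamma}{M+m}g_k-r\Big\|\leqslant\alpha\|r\| .$$

By (16), $u_k$ is an $(\alpha,\rho)$-step from $v_k$ with

$$T=\frac{2\gamma}{(M+m)(1-\alpha^2)}\mathcal A,\qquad\rho=\sqrt{2\gamma\delta/m}.$$

Now (5) gives (14) and (15). If $N\to\infty$ and $N^\beta\sqrt\delta$ is bounded, the selected points are bounded. By (14) and continuity of $\Phi$, all their limit points solve (12). Q.E.D.

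**2.** For exact data, restarts also give convergence to a single solution, as in Theorem 1.1 of [1]. Write $o_N(z)$ for the selected point of a fresh run of $N$ steps started at $z$.

Maintain a list $z_0,\dots,z_l$, initially consisting of $z_0=v_0$. At stage $N=1,2,\dots$, compute $o_N(z_i)$ for every entry. Call an index $i$ *acceptable* if $i=0$ or $\|o_N(z_i)-z_i\|\leqslant2^{-i}$. Let $i_N$ be the largest acceptable index. Delete the entries after $z_{i_N}$ and append the point $x_N=o_N(z_{i_N})$.

**Theorem 2.2.** *If the conditions of Theorem 2.1 hold in every run, with the same constants and with $\delta=0$, then the sequence $x_N$ converges to a point of $W_*$.*

**Proof.** Suppose that $i=\liminf i_N$ is finite. From some stage on, $z_0,\dots,z_i$ do not change. At infinitely many later stages the entry $z_{i+1}$ is set equal to $o_N(z_i)$, and the distance from these points to $W_*$ tends to zero. Hence at one of these stages $C\operatorname{dist}(z_{i+1},W_*)\leqslant2^{-i-1}$. By (15), the index $i+1$ is acceptable at every subsequent stage. This contradicts the definition of $i$.

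Thus $i_N\to\infty$, and each entry $z_i$ is eventually fixed. Since $\|z_{j+1}-z_j\|\leqslant2^{-j}$ for $j\geqslant1$, we have $\|x_N-z_i\|\leqslant2^{1-i}$ for each $i\geqslant1$ and all large $N$. Therefore $x_N$ converges. The starting points $z_{i_N}$ are then bounded, and (14) shows that the limit solves (12). Q.E.D.

**3.** The method also applies to an equation $F(v)=0$ when each evaluation returns only a vector $\tilde F$ with

$$\|\tilde F-F(v)\|\leqslant\alpha\|F(v)\| . \tag{17}$$

**Theorem 2.3.** *Let $0<\alpha<1$, let $F:E^n\to E^n$ be monotone and $L$-Lipschitz, and let $F(v_*)=0$, $R=\|v_0-v_*\|$. Then $N\geqslant3$ evaluations (17) suffice to find $u$ with*

$$\|F(u)\|\leqslant C_\alpha LRN^{-\beta(\alpha)}\ln^{3/2}N .$$

*If $F$ is $\mu$-strongly monotone, $\kappa=L/\mu\geqslant3$ and $0<\varepsilon<1$, then $C_\alpha(\kappa\ln\kappa)^{1/\beta(\alpha)}\lceil\log_2(1/\varepsilon)\rceil$ evaluations suffice to find $u$ with $\|u-v_*\|\leqslant\varepsilon R$.*

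**Proof.** Put $r=\gamma\tilde F$, $u=v-r$ and $\alpha_1=\alpha+\gamma L$. By (16), (17) and the Lipschitz condition,

$$\|(1-\alpha^2)\gamma F(u)-r\|\leqslant\alpha_1\|r\|.$$

If $\alpha_1<1$, a second use of (16) shows that $u$ is an $\alpha_1$-step for $T=\gamma_1F$, where $\gamma_1=\gamma(1-\alpha^2)/(1-\alpha_1^2)\geqslant\gamma$.

Take $\gamma L=(1-\alpha)/(2\ln K)$, with $K=N$ for the first assertion and $K=\kappa$ for the second. Then $\alpha_1\leqslant(1+\alpha)/2$ and $\beta(\alpha_1)\geqslant\beta(\alpha)-C_\alpha/\ln K$. Both assertions follow from Theorem 1.2. Q.E.D.

## 3. Optimality of the Exponent

Consider an arbitrary method, possibly randomized. It chooses points $v_0,\dots,v_{N-1}$ using the preceding answers, and then outputs a point $v_N$. We treat two cases. In the *proximal* case, each answer is an $\alpha$-step for $T$. In the *explicit* case, it is a vector satisfying (17) with $F=T$. Such answers are called admissible.

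**Theorem 3.1.** *Let $0<\alpha<1$, $0<\mu<(1-\alpha)^2/20$ and $N\geqslant1$, and let $n$ be sufficiently large in terms of these numbers. In either case, for every method there exist a $\mu$-strongly monotone operator $T(v)=A(v-v_*)$ with $\|v_*\|=1$ and a rule giving admissible answers such that, with probability at least $0.9$,*

$$\|v_N-v_*\|\geqslant\frac12\Big(1-\Big(\frac{20\mu}{(1-\alpha)^2}\Big)^{1/\beta(\alpha)}\Big)^N. \tag{18}$$

*In the explicit case one can also require $\|A\|\leqslant1$.*

**Proof.** Write $\beta=\beta(\alpha)$ and $\eta=5\mu/(1-\alpha)$. Using principal powers on the unit disk, define

$$h(t)=\eta-\frac{1-\alpha}4\,\frac{(1-t)^\beta}t,\qquad b(t)=h(t)\qquad\text{(explicit case)},$$

$$h(t)=\eta-(1+\eta)\Big(\frac{1-t}{1+t}\Big)^\beta,\qquad b(t)=\frac{h(t)}{1+h(t)}\qquad\text{(proximal case)}.$$

In both cases, $tb(t)$ extends to a function holomorphic in the disk and continuous on its closure. Solving $h(t)=0$ shows that $b$ has a zero $t_0\in(0,1)$ with

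$$1-t_0\leqslant\big(4\eta/(1-\alpha)\big)^{1/\beta}=\big(20\mu/(1-\alpha)^2\big)^{1/\beta}. \tag{19}$$

For $t=e^{i\omega}$ with $0<|\omega|<\pi$, the argument of $h(t)-\eta$ has absolute value $(\pi-|\omega|)(1-\beta/2)$ in the explicit case and $\pi-\pi\beta/2$ in the proximal case. Since $\cos(\pi-\pi\beta/2)=-\alpha$, we have $\operatorname{Re}(h-\eta)+\alpha|h-\eta|\geqslant0$. Therefore

$$\operatorname{Re}h(t)+\alpha|h(t)|\geqslant(1-\alpha)\eta=5\mu . \tag{20}$$

The functions $f(t)=t^NQ(b(t))$, where $Q$ is a real polynomial of degree at most $N$, form a finite-dimensional space. By the Poisson formula, $f(t_0)$ is the mean of $f$ with respect to a probability density on the circle. The mean of a finite-dimensional random vector lies in the convex hull of any set that carries its distribution. Hence there are points $t_1,\dots,t_d\ne\pm1$ on the circle and weights $\nu_j>0$, $\sum\nu_j=1$, such that $f(t_0)=\sum\nu_jf(t_j)$ for all these $f$. In particular,

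$$\sum_j\nu_j|Q(b(t_j))|^2\geqslant t_0^{2N}\qquad\text{whenever }Q(0)=1. \tag{21}$$

Put $h_j=h(t_j)$. By (20), we can choose $0<\alpha'<\alpha$ with $\operatorname{Re}h_j+\alpha'|h_j|\geqslant4\mu$ for all $j$. Define $a_j$ by $a_j^{-1}=h_j^{-1}+\alpha'|h_j|^{-1}$. Then

$$|h_j-a_j|=\alpha'|a_j|,\qquad\operatorname{Re}a_j\geqslant\frac{\operatorname{Re}h_j+\alpha'|h_j|}4\geqslant\mu,\qquad|a_j|\leqslant\frac{|h_j|}{1-\alpha}. \tag{22}$$

In the explicit case $|h_j|\leqslant1-\alpha$, so $|a_j|\leqslant1$.

Regard $\mathbb C^d$ as $E^{2d}$ and set

$$A_0=\operatorname{diag}(a_j),\qquad B_0=\operatorname{diag}(b(t_j)),\qquad x_*=(\sqrt{\nu_j})_{j=1}^d .$$

Let $K_k$ be the real span of $B_0x_*,\dots,B_0^kx_*$, with $K_0=\{0\}$. Then $B_0(x-x_*)\in K_{k+1}$ for $x\in K_k$. Inequality (21) states that $\operatorname{dist}(x_*,K_N)\geqslant t_0^N$.

Let $O:E^{2d}\to E^n$ be a uniformly random linear isometric embedding. Put

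$$v_*=Ox_*,\qquad A=OA_0O^\top+(I-OO^\top),\qquad B=OB_0O^\top+c(I-OO^\top),$$

where $c=1$ in the explicit case and $c=1/2$ in the proximal case. By (22), $A$ has the required properties.

We describe an answer at $v$ by a vector $r$, meaning $\tilde F=r$ or $u=v-r$, respectively. By (22), the answer $r=B(v-v_*)$ is admissible with the smaller level $\alpha'$. The operator $A$, and in the proximal case also $I-B$, is invertible, with bounds independent of $n$ and $O$. Hence there is $\xi>0$, independent of $n$ and $O$, such that

$$\|r-B(v-v_*)\|\leqslant\xi\|v-v_*\|\quad\Longrightarrow\quad r\text{ is admissible with level }\alpha . \tag{23}$$

Let $\Pi_k$ be the orthogonal projector onto $OK_k$. Run the method with the answers

$$r_k=B(\Pi_kv_k-v_*)+c(v_k-\Pi_kv_k).$$

This answer depends only on $v_k$ and the restriction of $O$ to $K_{k+1}$. Thus $v_k$ depends only on the method's random choices and the restriction of $O$ to $K_k$.

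Given these data, $O(K_k^\perp)$ is a uniformly distributed subspace of $(OK_k)^\perp$, of dimension at most $2d$. The vector $e_k=OO^\top(v_k-\Pi_kv_k)$ therefore has conditional mean square at most $\frac{2d}{n-2d}\|v_k-\Pi_kv_k\|^2$. Moreover,

$$\|v_k-\Pi_kv_k-e_k\|=\|(I-OO^\top)(v_k-v_*)\|\leqslant\|v_k-v_*\|.$$

By Markov's inequality, for any fixed $\xi_1\in(0,1)$ and all large $n$, the event

$$\|e_k\|\leqslant\xi_1\|v_k-v_*\|\qquad(0\leqslant k\leqslant N) \tag{24}$$

has probability at least $0.9$.

We have $r_k-B(v_k-v_*)=(cI-B)e_k$. Choose $\xi_1$ with $\xi_1\|cI-B_0\|\leqslant\xi$. Then, by (23), all the answers are admissible on the event (24). On the same event,

$$t_0^N\leqslant\|\Pi_Nv_N-v_*\|=\|OO^\top(v_N-v_*)-e_N\|\leqslant2\|v_N-v_*\|,$$

which together with (19) gives (18).

Finally, fix an $O$ for which (24) has probability at least $0.9$ over the method's choices. The required rule returns $r_k$ when it is admissible, and $B(v_k-v_*)$ otherwise. Q.E.D.

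For $\mu\leqslant(1-\alpha)^2/40$ and $\varepsilon\leqslant1/4$, it follows that a method guaranteeing $\|v_N-v_*\|\leqslant\varepsilon$ with probability at least $1/2$, in every dimension, needs

$$N\geqslant\frac12\Big(\frac{(1-\alpha)^2}{20\mu}\Big)^{1/\beta(\alpha)}\ln\frac1{2\varepsilon}.$$

This matches the second assertion of Theorem 1.2 up to a factor depending only on $\alpha$. Taking instead $\mu=(1-\alpha)^2(2N)^{-\beta(\alpha)}/20$ in (18) gives

$$\|T(v_N)\|\geqslant\frac{(1-\alpha)^2}{160}N^{-\beta(\alpha)} .$$

Hence the first assertion of Theorem 1.2 and both assertions of Theorem 2.3 are optimal up to their factors in $\ln N$ and $\ln\kappa$. We do not know whether these factors are necessary.

The lower bound also applies to the steps (13) when the method neither chooses nor observes the matrices. Let $m<M$, $\alpha=(M-m)/(M+m)$, $W=E^n$ and $\Phi(v,w)=\langle F(v),w\rangle$. Then (13) reads $u=v-\gamma G^{-1}F(v)$.

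If $\tilde F$ satisfies (17), then (16) gives $(1-\alpha^2)F(v)=(I+H)\tilde F$, where $H$ is a multiple of an orthogonal reflection and $\|H\|\leqslant\alpha$. The matrix $G=\frac{M+m}2(I+H)$ satisfies $mI\leqslant G\leqslant MI$, and $G^{-1}F(v)$ is a fixed multiple of $\tilde F$. One explicit evaluation therefore simulates one step (13). Consequently, no such method has a dimension-independent residual exponent larger than

$$\beta\Big(\frac{M-m}{M+m}\Big)=\frac4\pi\arctan\sqrt{\frac mM},$$

while Theorem 2.1, with exact data and sufficiently small $\gamma$, attains every smaller positive exponent.
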